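# Value distributions and the fourfold convergence exponent in global optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo and Xu proposed to classify global optimization problems by the percentiles of the objective. We determine the cost that a distribution of values actually imposes. First, for a Lipschitz function $f$ on $[0,1]^n$, a contraction method with random sample points finds an $\epsilon$-minimizer after an expected number of evaluations of order at most

$$\int\frac{\mathrm dx}{\mu\{f\le f^*+\epsilon\}+(f(x)-f^*)^n}.$$

Then we prove that this order is optimal for every value distribution, prescribed up to constants, even if the algorithm is told the distribution. Deterministic algorithms must pay the known cost of certified optimization, which can be polynomially larger. Finally, we deduce that no fixed function stays as hard as worst-case theory suggests. On every function of Hölder smoothness $s>0$, one randomized algorithm has error at most $T^{-4s/n+o(1)}$ after $T$ evaluations, for infinitely many $T$. This exponent is four times the minimax exponent. The factor four is sharp, and for deterministic algorithms the factor is one. We also find the corresponding exponent under Gaussian noise. It takes the parametric value $1/2$ exactly when $n\le 2s$.

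## 1 Introduction

Let $f$ be a continuous function on $\Omega=[0,1]^n$ with minimum value $f^*$. We study the problem

$$\min_{x\in\Omega}f(x)$$

when the only cost is the number of evaluations of $f$. An algorithm chooses its evaluation points one after another, possibly at random. We write $\tau(f,\epsilon)$ for the number of evaluations up to and including the first point with $f\le f^*+\epsilon$. The algorithm need not know that it has succeeded.

Let $|\cdot|$ be the maximum norm and $\mu$ the Lebesgue measure. For $s>0$ put $r=\lceil s\rceil-1$. Let $\mathcal H^s$ consist of the $C^r$ functions on $\Omega$ whose derivatives of order $r$ are Hölder continuous with exponent $s-r$ and constant $1$. Throughout,

$$d=n/s.$$

The worst case over $\mathcal H^s$ requires order $\epsilon^{-d}$ evaluations, with or without randomization (Nemirovski and Yudin, 1983; Novak, 1988).

Luo and Xu (2019) proposed to separate easy problems from hard ones by the way the percentiles of $f$ approach $f^*$. They gave sufficient conditions for a contraction method, which repeatedly shrinks the search domain, to take logarithmic or polynomial time. Their proposal raises two questions. What is the exact cost imposed by a given distribution of values? And how hard can one fixed function remain as the accuracy increases? We answer both in terms of the following notion.

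**Definition 1 (Value distribution).** For $f\in\mathcal H^s$ let

$$\Delta(x)=\min_{y\in\Omega}\{f(y)+|x-y|^s\}-f^*,\qquad V_f(t)=\mu\{\Delta\le t\}.$$

A *profile* is a nondecreasing right-continuous function $V:[0,\infty)\to[0,1]$ with $V(t)\ge\min(1,t^d)$.

If $s\le1$, then $\Delta=f-f^*$, so $V_f$ is the distribution function of the optimality gap. If $s>1$, the envelope widens thin valleys to the distance from which a polynomial model can detect them. Every $V_f$ is a profile, because $\Delta(x)\le|x-x^*|^s$ for any minimizer $x^*$.

For a profile $V$ and $0<\epsilon<1$, define

$$Q_V(\epsilon)=\int_{[0,1]}\frac{\mathrm dV(t)}{V(\epsilon)+t^d},\qquad K_V(\epsilon)=\int_{[0,1]}\frac{\mathrm dV(t)}{\epsilon^d+t^d}.\tag{1}$$

We write $Q_f$ and $K_f$ when $V=V_f$. We show that $Q_V$ is the randomized complexity of the distribution $V$ and that $K_V$ is its deterministic complexity. The two differ because a large near-optimal set is expensive to cover but easy to hit.

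### 1.1 Related Work

**Branch and bound.** The standard bounds for partition methods use packing numbers of near-optimal sets, or the near-optimality dimension (Perevozchikov, 1990; Munos, 2011; Bartlett et al., 2019). When $V_f(t)\asymp t^\beta$ with $\beta<d$, they give $\epsilon^{-(d-\beta)}$ evaluations. Wang et al. (2018) obtained local minimax rates under noise from the value distribution. The lower bounds behind such rates hide a bump of depth about $\epsilon$. This changes the volume of the $\epsilon$-optimal set, so they do not determine the cost of a given distribution.

**Certified optimization.** For $s=1$, the integral $K_f$ is the cost of finding an $\epsilon$-minimizer together with a proof of its accuracy. It appears in Hansen et al. (1991) for $n=1$. Bachoc et al. (2021) proved the characterization in every dimension up to a logarithm, which Zhao (2026) removed. Bachoc et al. point out that the cost without a certificate can be much smaller, as for a constant function. The integral $Q_f$ quantifies this for every distribution.

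**Random search.** Uniform sampling from a shrinking region is the idea of pure adaptive search (Zabinsky and Smith, 1992) and of LIPO (Malherbe and Vayatis, 2017). Our algorithm is a stratified version of that idea, and what is new here is its analysis and optimality. The benefit of having many good arms is well known for unstructured bandits (Carpentier and Valko, 2015; Katz-Samuels and Jamieson, 2020). Potfer and Perchet (2026) improve regret bounds for Lipschitz bandits when the set of maximizers is large. Krieg (2026) studies the worst-case value of randomization on general convex symmetric classes.

**Lower bounds for individual functions.** In many settings, one fixed instance forces nearly the minimax rate infinitely often (Plaskota, 1989; Antos and Lugosi, 1998; Kleinberg et al., 2019). We determine the rate that one instance can force at all large times. Our constructions use nested bumps, as do those of Kleinberg et al. Comparing an instance with its rearrangements follows the order-oblivious instance optimality of Afshani et al. (2017).

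### 1.2 Contributions

1. For every $s>0$ and every profile, we determine the randomized and the deterministic complexity up to constant factors (Theorems 1 and 2). When $s>1$, the randomized upper bound also loses a factor $2$ in accuracy.
2. For tempered distributions we find the optimal convergence exponent. It is the *sum* of the exponents of pure random search and of branch and bound (Theorem 3).
3. We prove that the convergence exponent attainable infinitely often on every fixed function is exactly $4s/n$. Without randomization it is $s/n$ (Theorem 4).
4. Under Gaussian noise, the corresponding cost exponent is $2$ for $d\le2$ and $(d+2)^2/(4d)$ for $d\ge2$ (Theorem 5). The worst-case cost exponent is $d+2$.

### 1.3 Paper Organization

Section 2 presents the method and its upper bounds. Section 3 builds hard functions with a prescribed value distribution. Section 4 uses both to classify problems and to prove the fourfold exponent. Section 5 treats noise, and Section 6 concludes. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $n$ and $s$.

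## 2 Framework of randomized contraction methods

We begin by discretizing (1). Put $\epsilon_j=4^{-sj}$, so that $\epsilon_j^d=4^{-nj}$. For a profile $V$ and $t>0$, let

$$N_j=4^{nj}V(\epsilon_j),\qquad S_k=\sum_{j=0}^kN_j,\qquad J(t)=\min\{j\ge0:4^{-nj}\le V(t)\}.$$

The definitions give

$$N_j\ge N_0=1,\quad N_{j+1}\le4^nN_j,\quad 4^{-n}V(t)\le4^{-nJ(t)}\le V(t),\quad J(\epsilon_j)\le j,\tag{2}$$

and

$$V(t')\ge4^nV(t)\ \Longrightarrow\ J(t')<J(t).\tag{3}$$

**Lemma 1.** We have $Q_V(\epsilon)\asymp S_{J(\epsilon)}$. If $\epsilon_{k+1}\le\epsilon<\epsilon_k$, then $K_V(\epsilon)\asymp S_k$.

*Proof.* A geometric sum is comparable to its largest term. Hence, for $v\asymp4^{-nk}$ and $0\le t\le1$,

$$\sum_{j=0}^k4^{nj}\mathbf 1\{t\le\epsilon_j\}\asymp\min(4^{nk},t^{-d})\asymp\frac1{v+t^d}.$$

Integrate against $\mathrm dV$, taking $v=V(\epsilon)$ and $v=\epsilon^d$ in turn. ∎

### 2.1 Method

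The model is built by local interpolation. For a cube $I\subset\Omega$ of side $h$, let $I^+$ be the set of points of $\Omega$ within distance $h$ of $I$. Cut $I^+$ into $C$ equal boxes. On each box, interpolate $f$ on a tensor grid by a polynomial of degree $r$ in each variable. By Taylor's theorem the error is at most $h^s/4$ if $C$ is large enough.

Let $y_I$ minimize this piecewise polynomial, and evaluate $f(y_I)$. The procedure takes a bounded number of evaluations and gives

$$f(y_I)\le\min_{I^+}f+h^s.$$

This remains true if the values at the nodes have errors of at most $ch^s$. By the definition of $\Delta$, every $x\in I$ satisfies

$$\Delta(x)\le f(y_I)-f^*+(2h)^s,\qquad\text{and}\qquad \Delta(x)\le h^s\ \Longrightarrow\ f(y_I)\le f^*+2h^s.\tag{4}$$

**Algorithm 1 (Randomized contraction method).** Start with $D^{(0)}=\Omega$. In round $j=0,1,2,\dots$:

1. Split $D^{(j)}$ into grid cubes $I$ of side $4^{-j}$, and compute $y_I$ for each of them.
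2. Draw an independent uniform point $x_I$ in each $I$ and evaluate $f(x_I)$. If $s>1$, also compute $y_{I'}$ for a cube $I'\subset\Omega$ of side $\epsilon^{1/s}$ containing $x_I$.
3. Put $u^{(j)}=\min_If(y_I)+2\epsilon_j$, and let $D^{(j+1)}$ be the union of the cubes with $f(y_I)\le u^{(j)}$.

**Remark 1.** The algorithm does not use $V_f$, and for $s\le1$ it does not use $\epsilon$. Step 2 has the effect of $4^{nj}$ samples of pure random search, but pays only for those that fall in $D^{(j)}$.

### 2.2 Convergence

We first check that the sets $D^{(j)}$ follow the sublevel sets of $\Delta$. In particular, they contain all global minimizers.

**Lemma 2 (Contraction).** There is an integer $\ell=\ell(n,s)$ such that, for all $f\in\mathcal H^s$ and $j\ge0$,

$$\{\Delta\le\epsilon_j\}\subset D^{(j)}\subset\{\Delta\le\epsilon_{j-\ell}\}.$$

Round $j$ finds a point with $f\le f^*+2\epsilon_j$. Rounds $0,\dots,k+\ell$ together use at most $CS_k$ evaluations.

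*Proof.* Both inclusions hold for $j=0$. Suppose that $\{\Delta\le\epsilon_j\}\subset D^{(j)}$. By (4), every cube of round $j$ that meets this set has $f(y_I)\le f^*+2\epsilon_j\le u^{(j)}$, so it is retained. This proves the first inclusion for $j+1$.

At least one such cube exists, so $u^{(j)}\le f^*+4\epsilon_j$. By (4) again, $\Delta\le(4+2^s)\epsilon_j$ on $D^{(j+1)}$. The second inclusion follows if $4^{s(\ell-1)}\ge4+2^s$.

Round $j$ therefore treats at most $4^{nj}V_f(\epsilon_{j-\ell})\le4^{n\ell}N_{\max(j-\ell,0)}$ cubes, which gives the bound on the cost. ∎

**Theorem 1 (Upper bounds).** Let $f\in\mathcal H^s$ and $0<\epsilon<1$. Algorithm 1 satisfies

$$\mathbb E\,\tau(f,\epsilon)\le CQ_f(\epsilon)\quad\text{if }s\le1,\qquad \mathbb E\,\tau(f,2\epsilon)\le CQ_f(\epsilon)\quad\text{if }s>1.$$

The deterministic algorithm obtained by omitting step 2 satisfies $\tau(f,\epsilon)\le CK_f(\epsilon)$.

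*Proof.* If $\epsilon_{k+1}\le\epsilon<\epsilon_k$, then $2\epsilon_j\le\epsilon$ for some $j\le k+C$. The deterministic bound follows from (2) and Lemmas 1 and 2.

Call a round successful if some $x_I$ lies in $E=\{\Delta\le\epsilon\}$. Such a round finds an $\epsilon$-minimizer if $s\le1$. By (4), it finds a $2\epsilon$-minimizer if $s>1$.

Let $J=J(\epsilon)$ and $j=J+i$ with $i\ge0$. If $\epsilon_j\ge\epsilon$, then $E\subset D^{(j)}$, and round $j$ fails with probability

$$\prod_I\big(1-4^{nj}\mu(I\cap E)\big)\le\exp\big(-4^{nj}V_f(\epsilon)\big)\le\exp(-4^{ni}).$$

If $\epsilon_j<\epsilon$, then $D^{(j+\ell)}\subset E$, and round $j+\ell$ cannot fail. In both cases, success occurs by round $J+i+\ell$ with probability at least $1-\exp(-4^{ni})$.

By Lemma 2 and (2), these rounds cost at most $CS_{J+i}\le C4^{ni}S_J$. The expected cost is thus at most

$$CS_J\Big(1+\sum_{i\ge0}4^{n(i+1)}\exp(-4^{ni})\Big)\le CS_J,$$

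and Lemma 1 finishes the proof. ∎

## 3 Constructions and lemmas related to the lower bounds

Fix a profile $V$. Its percentiles are $a_i=\min\{t\ge0:V(t)\ge4^{-ni}\}$ for $i\ge0$. They decrease to zero, and for $t>0$ we have $a_i\le t$ exactly when $i\ge J(t)$. For $j\ge1$ put

$$\pi(j)=J(\epsilon_{j-1}),\qquad m_j=j-\pi(j).$$

The sequence $\pi$ is nondecreasing, and (2) gives

$$1\le m_j\le j,\qquad a_{\pi(j)}\le\epsilon_{j-1},\qquad 4^{nm_j}\ge N_{j-1}.\tag{5}$$

These inequalities describe where a minimizer can be hidden. A well of width $4^{-j}$ can descend from a plateau at height $a_{\pi(j)}$ without violating smoothness. The profile allows that plateau to be about $4^{m_j}$ times wider than the well.

### 3.1 Well systems

The *floor* of a cube is the concentric cube of half its side. Fix a smooth function $\varphi:\mathbb R^n\to[0,1]$ that has compact support in $(0,1)^n$ and equals $1$ on the floor of $\Omega$. For a cube $W$, let $\varphi_W$ be the corresponding translate and dilate.

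**Definition 2 (Well system).** A well system is a rooted tree of closed cubes, called wells, each with an integer index. The root is $\Omega$ and has index $0$. We require that:

- (a) the children of a well lie in its floor, have disjoint interiors, and have larger indices than their parent;
- (b) for each $i\ge1$, the wells of index $i$ have total volume $4^{-ni}$;
- (c) if a well has side $h$ and its parent has index $p$, then $a_p\le(4h)^s$.

Writing $i(W)$ for the index of $W$ and $p(W)$ for the index of its parent, we associate with the system the function

$$G=a_0-\sum_{W\ne\Omega}\big(a_{p(W)}-a_{i(W)}\big)\varphi_W.\tag{6}$$

We say that an algorithm *enters* a cube when it evaluates an interior point of the cube.

**Lemma 3.** There is a constant $\kappa=\kappa(n,s)\in(0,32^{-n}]$ such that, for every well system, the function $g=\kappa G$ belongs to $\mathcal H^s$, has minimum $0$, and satisfies

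$$8^{-n}V(t)\le V_g(\kappa t)\le2\cdot9^nV(t),\qquad t>0.\tag{7}$$

If $J(t)\ge1$, every point with $g\le\kappa t$ is interior to a well of index at least $J(t)$.

*Proof.* Let $\psi_W$ be the term of (6) belonging to a well of side $h$, and let $\partial$ be a derivative of order $r$. By (c), the $C^r$ norm of $\psi_W$ is at most $Ch^{s-r}$, and the $(s-r)$-Hölder constant of $\partial\psi_W$ is at most $C$. Wells in the same generation have disjoint interiors, and sides are at least halved from parent to child. Hence (6) converges in $C^r$.

Take $x\ne y$ and put $\delta=|x-y|$. Only wells whose interior contains $x$ or $y$ contribute to $\partial G(x)-\partial G(y)$. Those containing $x$ form a chain. Its members of side less than $4\delta$ contribute at most $C\delta^{s-r}$ in total.

Suppose that $W\supset W'\supset W''$ are consecutive members of side at least $4\delta$. Then $x$ lies in the floor of $W'$, so $y\in W'$. Both points therefore lie in the floor of $W$, and $W$ contributes nothing. Thus at most two large members contribute, each at most $C\delta^{s-r}$. The same holds for the chain of $y$, so $\kappa G\in\mathcal H^s$ for small $\kappa$.

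The sum (6) telescopes along chains. It follows that $G\ge0$, and that $G\le a_i$ on the floor of a well of index $i$. Hence $\min G=0$. If $J(t)\ge1$ and $x$ is interior to no well of index at least $J(t)$, then $G(x)\ge a_{J(t)-1}>t$. This proves the last assertion.

The floors of index $J(t)$ have volume $2^{-n}4^{-nJ(t)}\ge8^{-n}V(t)$, which gives the lower bound in (7). The upper bound is trivial if $J(t)=0$. Otherwise, every point counted by $V_g(\kappa t)$ is within $t^{1/s}$ of a maximal well among those of index at least $J(t)$. The parent of such a well has $a_p>t$, so (c) gives $t^{1/s}<4h$. Therefore

$$V_g(\kappa t)\le9^n\sum_{i\ge J(t)}4^{-ni}\le2\cdot9^nV(t).\qquad∎$$

From now on $\kappa$ is fixed, and $g$ denotes the function $\kappa G$ of the well system under discussion.

### 3.2 Mazes

The first construction makes the costs of different scales add up. A *schedule* is a nondecreasing unbounded sequence of integers with $\pi(j)\le\rho(j)\le j-1$ for all $j\ge1$. Put

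$$\Sigma(\epsilon)=\sum_{j:\ \rho(j)<J(\epsilon)}4^{n(j-\rho(j))}.$$

**Lemma 4.** Let $\rho$ be a schedule.

1. For every deterministic algorithm there is a well system with $\tau(g,\kappa\epsilon)\ge c\,\Sigma(\epsilon)$ for all $\epsilon$.
2. If $\rho(J+1)=J$ for $J=J(\epsilon)$, there is a random well system on which every algorithm has $\mathbb E\,\tau(g,\kappa\epsilon)\ge c\,\Sigma(\epsilon)$.

*Proof.* Let $0=p_1<p_2<\cdots$ be the values of $\rho$. Let $j_q$ be the last $j$ with $\rho(j)=p_q$, and put $j_0=0$. Then $p_{q+1}=\rho(j_q+1)\le j_q$.

We build the system in stages $q=1,2,\dots$. Before stage $q$, the wells of index $p_q$ have side $4^{-j_{q-1}}$ and total volume $4^{-np_q}$. Tile their floors by cubes of side $4^{-j_q}$, called *slots*. There are

$$\sigma_q=2^{-n}4^{n(j_q-p_q)}$$

slots. For each $i$ with $p_q<i\le p_{q+1}$, turn $4^{n(j_q-i)}$ of them into wells of index $i$. This uses at most $2^n\sigma_q/(4^n-1)\le2\sigma_q/3$ slots. The other $b_q\ge\sigma_q/3$ slots are *blanks*.

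Conditions (a) and (b) hold by construction. Condition (c) holds because $a_{p_q}\le a_{\pi(j_q)}\le\epsilon_{j_q-1}$. Note also that all blanks, over all stages, have disjoint interiors.

We may assume $J=J(\epsilon)\ge1$. Let $q^*$ be the last $q$ with $p_q<J$. By Lemma 3, a $\kappa\epsilon$-minimizer is interior to a well of every stage $q\le q^*$. Summing a geometric series over each level set of $\rho$ gives

$$\sum_{q\le q^*}b_q\ge c\,\Sigma(\epsilon).\tag{8}$$

It remains to decide which slots are blank.

For part 1, suppose that the stages before $q$ are fixed. Run the algorithm on the function formed by these stages alone. Declare blank the first $b_q$ slots of stage $q$ that it enters, completing the choice arbitrarily if it enters fewer. The final function differs from this one only inside wells of stage $q$. Hence, on the final function, the algorithm cannot enter a well of stage $q$ before it has entered all $b_q$ blanks. Now apply (8).

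For part 2, the hypothesis gives $j_{q^*}=p_{q^*+1}=J$. There is thus a single well of index $J$. We call it the target; it contains every $\kappa\epsilon$-minimizer. Label the wells and blanks of each stage, and label each slot by its parent's label and its position in that parent. Independently for each stage, assign the wells and blanks to the slots by a uniformly random bijection.

Fix $q\le q^*$. Condition on the other bijections and on the algorithm's internal randomness. The slots of stage $q$ then have fixed positions, and $g$ is fixed outside their interiors. Each labelled well has fixed contents, and one fixed well contains the target.

Uncover the item in a slot when the algorithm first enters that slot. The next slot entered depends only on the items already uncovered. The items therefore appear in uniformly random order, if those never reached are appended in random order. Each blank precedes the well containing the target with probability $1/2$. Since the blanks are disjoint, summing over $q$ gives $\mathbb E\,\tau(g,\kappa\epsilon)\ge\frac12\sum_{q\le q^*}b_q$, and (8) applies. ∎

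### 3.3 Cascades

The second construction is hard for randomized algorithms at all accuracies simultaneously. It has one well $W_i$ of each index $i$, with side $4^{-i}$.

Call $i\ge1$ a *record* if $m_i>m_l$ for all $1\le l<i$. The parent of $W_i$ is $W_{\pi(i)}$ if $i$ is a record, and $W_{i-1}$ otherwise. Condition (c) follows from (5).

In the floor of $W_p$, reserve disjoint parallel slabs of widths $4^{-p}/(4m^2)$, for $m=1,2,\dots$. They fit because $\sum_m1/(4m^2)<1/2$. Since $4^m\ge4m^2$, slab $m$ contains at least

$$\frac{4^{nm}}{2^{n+2}m^2}\tag{9}$$

cubes of side $4^{-p-m}$ with disjoint interiors. If $W_{p+m}$ is a child of $W_p$, choose it uniformly among these cubes. All these relative positions are independent. We call the resulting random well system the *cascade* of $V$.

We shall use the following property. Fix all relative positions except that of $W_i$. Deleting $W_i$ and its descendants from (6) gives a function $g_0$ that does not depend on the remaining position. Moreover,

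$$|g-g_0|\le\epsilon_{i-1}\mathbf 1_{\operatorname{int}W_i}.\tag{10}$$

**Lemma 5.** Let $J\ge1$, and let $\tau_J$ be the first time an algorithm enters a well of the cascade with index at least $J$. Then

$$\mathbb P(\tau_J\le T)\le CJ^3T/S_J.$$

*Proof.* Let $i$ be a record. Condition on the other relative positions and on the algorithm's randomness. By (10), the runs on $g$ and $g_0$ agree until $W_i$ is entered. The first $T$ points of the run on $g_0$ enter at most $T$ of the possible cubes. By (9), the probability of entering $W_i$ by time $T$ is at most $CTm_i^24^{-nm_i}$.

Put $m^*=\max_{i\le J}m_i\le J$. Each well $W_l$ lies in $W_i$, where $i$ is the last record not exceeding $l$. For $l\ge J$, this record has $m_i\ge m^*$. Different records have different values of $m_i$, so

$$\mathbb P(\tau_J\le T)\le CT\sum_{m\ge m^*}m^24^{-nm}\le CTJ^24^{-nm^*}.$$

Finally, (2) and (5) give $S_J\le CS_{J-1}\le CJ4^{nm^*}$. ∎

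## 4 Categories of Hölder optimization problems

An algorithm can always guess the minimizer of one particular function. We therefore measure the cost of a value distribution on all functions that share it up to constants.

**Definition 3 (Copy).** A function $g\in\mathcal H^s$ is a *copy* of the profile $V$ if

$$\kappa V(t)\le V_g(\kappa t)\le\kappa^{-1}V(t)\qquad\text{for all }t>0.$$

Accuracy $\epsilon$ for $V$ corresponds to accuracy $\kappa\epsilon$ for its copies.

**Theorem 2 (Complexity of a value distribution).** Let $V$ be any profile, which the algorithms may know, and let $0<\epsilon<1$.

1. Every randomized algorithm has $\mathbb E\,\tau(g,\kappa\epsilon)\ge cQ_V(\epsilon)$ for some copy $g$.
2. Every deterministic algorithm has $\tau(g,\kappa\epsilon)\ge cK_V(\epsilon)$ for some copy $g$.
3. For every randomized algorithm there is one copy $g$ such that, almost surely,
$$\tau(g,\kappa t)\ge cQ_V(t)/\log^5(1/t)\quad\text{for all sufficiently small }t.$$

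Conversely, every copy has $Q_g(\kappa\epsilon)\asymp Q_V(\epsilon)$ and $K_g(\kappa\epsilon)\asymp K_V(\epsilon)$. Thus Theorem 1 matches parts 1 and 2. For $s>1$ it matches part 1 at accuracy $2\kappa\epsilon$.

**Remark 2.** By part 2, a deterministic algorithm gains nothing from dispensing with a certificate, even when it knows the value distribution. By part 1 and Theorem 1, randomization gains the factor $K_V/Q_V$.

*Proof.* For part 1, let $J=J(\epsilon)$. If $J=0$, then $Q_V(\epsilon)\le1$ and there is nothing to prove. Otherwise take $\rho(j)=\pi(j)$ for $j\le J$ and $\rho(j)=j-1$ for $j>J$. By (5), $\Sigma(\epsilon)\ge S_{J-1}\ge cS_J$. Apply Lemmas 1, 3 and 4.

For part 2, let $\epsilon_{k+1}\le\epsilon<\epsilon_k$, where we may assume $k\ge1$. Replace $V(t)$ for $t<\epsilon_k$ by $\max(t^d,4^{-n}V(t))$. The new profile $V'$ lies between $4^{-n}V$ and $V$. By (7) and $\kappa\le32^{-n}$, its well systems still give copies of $V$.

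The numbers $N_0,\dots,N_k$ are unchanged, and $V'(\epsilon_{j-1})\ge4^nV'(\epsilon)$ for $1\le j\le k$. Computing $\pi$ and $J$ from $V'$, we obtain $\pi(j)<J(\epsilon)$ for these $j$ from (3). Take $\rho(j)=\pi(j)$ for $j\le k$ and $\rho(j)=j-1$ afterwards. Then $\Sigma(\epsilon)\ge S_{k-1}\ge cS_k$, and Lemmas 1 and 4 apply.

For part 3, use the cascade. Lemma 5 gives $\mathbb P(\tau_J\le S_J/J^5)\le C/J^2$. By the Borel–Cantelli lemma and Fubini's theorem, there is a realization $g$ on which $\tau_J>S_J/J^5$ for all large $J$, almost surely. Since $J(t)\le C\log(1/t)$ for small $t$, Lemmas 1 and 3 give the claim when $J(t)\to\infty$. Otherwise $Q_V$ is bounded and the claim is trivial.

For the converse, let $F(t)=1/(v+t^d)$. Then $\int F\,\mathrm dV=\int_0^\infty V(t)|F'(t)|\,\mathrm dt$. This changes by at most a constant factor when $v$, $V$ or the scale of $t$ does. ∎

We now evaluate $Q_V$. Restricting the integral in (1) to $[0,\delta]$ gives a lower bound that will be used several times:

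$$Q_V(\epsilon)\ge\frac{V(\delta)}{V(\epsilon)+\delta^d}.\tag{11}$$

### 4.1 Logarithmic and polynomial time

By Theorem 2 and Lemma 1, the criterion for logarithmic cost is $S_{J(\epsilon)}=O(\log(1/\epsilon))$. The cost becomes explicit when the percentiles decrease at a controlled speed.

**Definition 4 (Tempered profile).** Let $0<\alpha\le\beta$. A profile is $(\alpha,\beta)$-*tempered* if, for some $B\ge1$,

$$B^{-1}(t'/t)^\alpha\le V(t')/V(t)\le B(t'/t)^\beta,\qquad0<t\le t'\le1.$$

Necessarily $\alpha\le d$. For $s\le1$, both the tempered and the weak tempered conditions of Luo and Xu imply a condition of this form.

**Theorem 3 (Tempered distributions).** Let $V$ be $(\alpha,\beta)$-tempered, and allow the constants to depend on $\alpha,\beta,B$. If $\alpha=d$, then $Q_V(\epsilon)\asymp\log(2/\epsilon)$. If $\alpha<d$, then

$$Q_V(\epsilon)\le C\epsilon^{-\gamma},\qquad\text{where}\quad\frac1\gamma=\frac1\beta+\frac1{d-\alpha}.$$

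For each $\epsilon$, some $(\alpha,\beta)$-tempered profile with $B=1$ has $Q_V(\epsilon)\ge\epsilon^{-\gamma}/2$. If $\alpha=\beta<d$, then every such profile has

$$Q_V(\epsilon)\asymp\epsilon^{-\beta(1-\beta/d)}.\tag{12}$$

**Remark 3.** After $T$ evaluations, pure random search guarantees an error of order $T^{-1/\beta}$, and branch and bound guarantees $T^{-1/(d-\alpha)}$. The optimal error is their product. For example, take a Lipschitz function of two variables whose gap is comparable to $|x_1-x_1^*|+|x_2-x_2^*|^2$. Here $d=2$ and $\beta=3/2$. The near-optimality dimension gives $\epsilon^{-1/2}$ evaluations, whereas (12) gives $\epsilon^{-3/8}$.

*Proof.* Taking $t'=1$ gives $V(t)\le Bt^\alpha$. If $\alpha=d$, then $1\le N_j\le B$ and $J(\epsilon)+1\asymp\log(2/\epsilon)$, so Lemma 1 applies.

If $\alpha<d$, put $\delta=\epsilon^{\gamma/(d-\alpha)}\ge\epsilon$. Then $(\delta/\epsilon)^\beta=\delta^{\alpha-d}=\epsilon^{-\gamma}$, and

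$$Q_V(\epsilon)\le\frac{V(\delta)}{V(\epsilon)}+\int_{(\delta,1]}t^{-d}\,\mathrm dV(t)\le B(\delta/\epsilon)^\beta+C\delta^{\alpha-d}\le C\epsilon^{-\gamma}.$$

For sharpness, let $V$ be continuous with $V(1)=1$. Take it proportional to $t^\alpha$ on $[\delta,1]$, to $t^\beta$ on $[\epsilon,\delta]$, and to $t^\alpha$ on $[0,\epsilon]$. Then $V(\epsilon)=\delta^d$, so $V$ is a profile, and (11) gives $Q_V(\epsilon)\ge\epsilon^{-\gamma}/2$.

If $\alpha=\beta$, every tempered profile has $V(\epsilon)\asymp\delta^d$ and $V(\delta)\asymp\delta^\beta$. Hence (11) also gives the lower bound in (12). ∎

### 4.2 Arbitrary Hölder functions

The exponent in (12) is at most $d/4$. So power-law distributions enjoy four times the minimax convergence exponent at every accuracy. An irregular distribution can be harder at particular accuracies. The next lemma shows that it cannot stay harder for long. It includes a parameter $\lambda\ge0$, which will account for noise in Section 5. Define

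$$P_\lambda(k)=\max_{0\le j\le k}\frac{\epsilon_j^{-\lambda}\,V(\epsilon_j)}{\max\big(V(\epsilon_k),\epsilon_j^d\big)},\qquad\gamma_\lambda=\max_{0\le\xi\le1}\{\lambda\xi+d\xi(1-\xi)\}.$$

In particular, $\gamma_0=d/4$.

**Lemma 6.** Let $0<\eta<1$ and $\gamma=\gamma_\lambda+d\eta$. For every profile and every $k\ge1$, some integer $k'\in[\eta^{1/\eta}k,\,k]$ satisfies $P_\lambda(k')\le\epsilon_{k'}^{-\gamma}$.

*Proof.* For $j\ge1$, write $V(\epsilon_j)=\epsilon_j^{dv_j}$ with $v_j\in[0,1]$. The term $j=0$ of $P_\lambda(k)$ equals $1$. For $j\ge1$ and $\xi=j/k$, the $j$th term equals $\epsilon_k^{-e}$, where

$$e=\lambda\xi+d\min(v_k,\xi)-d\xi v_j.$$

A minimum is at most any convex combination, so $\min(v_k,\xi)\le\xi v_k+(1-\xi)\xi$. Therefore

$$e\le\gamma_\lambda+d\xi(v_k-v_j).$$

If $P_\lambda(k)>\epsilon_k^{-\gamma}$, some $j$ thus has $\xi(v_k-v_j)>\eta$. Both factors are at most $1$, so $j>\eta k$ and $v_j<v_k-\eta$. Replace $k$ by $j$ and repeat. Since all $v_j$ lie in $[0,1]$, this stops after fewer than $1/\eta$ steps. ∎

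To measure the difficulty that persists at all small accuracies, put

$$\Gamma(f)=\liminf_{\epsilon\to0}\frac{\log\tau(f,\epsilon)}{\log(1/\epsilon)}.$$

If $\Gamma(f)<\gamma$, the error after $T$ evaluations is at most $T^{-1/\gamma}$ for infinitely many $T$. If $\Gamma(f)>\gamma$, it exceeds $T^{-1/\gamma}$ for all large $T$.

**Theorem 4 (Fourfold exponent).**

1. For every $\gamma>d/4$ there are $\theta,C>0$, depending only on $n,s,\gamma$, with the following property. For all $f\in\mathcal H^s$ and $k\ge1$, some integer $k'\in[\theta k,k]$ has $Q_f(\epsilon_{k'})\le C\epsilon_{k'}^{-\gamma}$.
2. One randomized algorithm, depending only on $n$, has $\Gamma(f)\le n/(4s)$ almost surely, for every $s>0$ and every multiple $f$ of a function in $\mathcal H^s$.
3. For every randomized algorithm, some $g\in\mathcal H^s$ has $\Gamma(g)\ge n/(4s)$ almost surely.
4. For every deterministic algorithm, some $g\in\mathcal H^s$ has $\Gamma(g)\ge n/s$.

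**Remark 4.** The lower limit in part 2 cannot be replaced by an upper limit. Let $t_i=2^{-i!}$, and take $V=t_i^d$ on $[t_{i+1},t_i)$ and $V=1$ on $[t_1,\infty)$. At $\epsilon=t_{i+1}/2$, inequality (11) with $\delta=t_{i+1}$ gives $Q_V(\epsilon)\ge\epsilon^{-d+o(1)}$. Part 3 of Theorem 2 then applies.

*Proof.* For $j\le J(\epsilon_k)\le k$, (2) gives $\epsilon_j^d\ge4^{-n}V(\epsilon_k)$, and hence $N_j\le4^nP_0(k)$. By Lemma 1, $Q_f(\epsilon_k)\le CkP_0(k)$. Apply Lemma 6 with an exponent slightly above $d/4$ and below $\gamma$, so that the factor $k$ is absorbed. This proves part 1.

For part 2, enumerate by $m=1,2,\dots$ the pairs $(s',L)$ of a positive rational and a positive integer. For each $m$ and $k\ge1$, run Algorithm 1 on $f/L$ with smoothness $s'$ and accuracy $4^{-s'k}$. Interleave the runs, ordering the $T$th evaluation of run $(m,k)$ by the number $Tm^2k^2$. That evaluation is then among the first $3Tm^2k^2$ overall.

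Given a rational $s'<s$, choose $L$ with $f/L\in\mathcal H^{s'}$. For $\gamma>n/(4s')$, Theorem 1 and part 1 give infinitely many $k$ with

$$\mathbb E\,\tau(f,2L4^{-s'k})\le C_f\,k^24^{s'\gamma k},$$

where $C_f$ does not depend on $k$. Fatou's lemma along these $k$ gives $\Gamma(f)\le\gamma$ almost surely. Let $\gamma\downarrow n/(4s')$ and $s'\uparrow s$ along sequences.

For part 3, take $V(t)=t^{d/2}$ on $[0,1]$. Then $Q_V(\epsilon)\asymp\epsilon^{-d/4}$ by (12), and part 3 of Theorem 2 applies.

For part 4, take $V(t)=\max\big(t^d,\exp(-\sqrt{\log(1/t)})\big)$ on $(0,1]$, with $V(0)=0$. Here $\pi$ is unbounded, so it is a schedule. If $\epsilon_{k+1}\le\epsilon<\epsilon_k$ and $k$ is large, then $V(\epsilon_j)\ge4^nV(\epsilon)$ for $j=k-\lceil C\sqrt k\rceil$. By (3) and (5), $\Sigma(\epsilon)\ge N_j=\epsilon^{-d+o(1)}$. Part 1 of Lemma 4 finishes the proof. ∎

The same threshold holds on the smaller spaces used in kernel-based optimization. Up to an additive constant, a cascade has one bump of width $4^{-i}$ and amplitude $O(4^{-si})$ for each $i$. Summing the contributions of these bumps shows two things. The cascade lies in the Sobolev space $H^{\nu+n/2}$ for every $\nu<s$, and its Fourier transform has $L^1$ mass $O(R^{-s})$ outside the ball of radius $R$. Conversely, these two properties imply Hölder smoothness of every order below $\nu$ and below $s$, respectively.

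Hence the convergence exponent of Theorem 4 is $4\nu/n$ on the Matérn space of smoothness $\nu$, where the minimax exponent is $\nu/n$ (Bull, 2011). Part 2 also covers every $(\rho,p)$-type hierarchical low-frequency dominant function in the sense of Luo and Xu, with $2^{-s/n}=p/(1+p)$ and no condition on its percentiles.

## 5 Noisy evaluations

Suppose now that each evaluation has an independent standard Gaussian error. After $T$ evaluations the algorithm recommends a point $\hat x_T$. Let $\tau(f,\epsilon)$ be the first time from which all recommendations are $\epsilon$-minimizers, and define $\Gamma(f)$ as before. The worst-case cost exponent in this model is $d+2$ (Wang et al., 2018). For a fixed function it is replaced by

$$\gamma_2=\begin{cases}2,&d\le2,\\[2pt](d+2)^2/(4d),&d\ge2.\end{cases}$$

**Theorem 5 (Exponent under noise).** For every $\gamma>\gamma_2$, some algorithm has $\Gamma(f)\le\gamma$ almost surely for every $f\in\mathcal H^s$. For every $\gamma<\gamma_2$ and every algorithm, some $g\in\mathcal H^s$ has $\Gamma(g)\ge\gamma$ almost surely.

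*Proof.* Constants in this proof may depend on $\gamma$.

*Upper bound.* The algorithm works in epochs $k=1,2,\dots$. Epoch $k$ contains one trial for each $J=0,\dots,k$. A trial is aborted if it would exceed $\epsilon_k^{-\gamma}$ evaluations.

A trial draws $k4^{nJ}$ uniform points without evaluating them. In round $j=0,\dots,k$, it treats the grid cubes $I$ of side $4^{-j}$ that contain a surviving point. For each of them it computes $y_I$ and an estimate $z_I$ of $f(y_I)$, replacing every function value by an average of $\lceil Ck\epsilon_j^{-2}\rceil$ observations. It then deletes the points in the cubes with $z_I>\min z+4\epsilon_j$. The output is the point $y_I$ with the smallest $z_I$ in round $k$.

At the end of the epoch, the algorithm estimates $f$ at all outputs obtained so far, using $\lceil Ck\epsilon_k^{-2}\rceil$ observations each. It recommends the best one until the next epoch ends. Since $\gamma>2$, the first $k$ epochs use at most $Ck^4\epsilon_k^{-\gamma}$ evaluations.

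Epoch $k$ forms $e^{O(k)}$ averages. Choose $C$ so that, except with probability $e^{-k}$, every average at scale $\epsilon_j$ has error at most $c\epsilon_j$. Then (4) holds, and $|z_I-f(y_I)|\le\epsilon_j$.

Consider the trial with $J=J(\epsilon_k)$. Except with probability $e^{-k}$, one of its points has $\Delta\le\epsilon_k$. In round $j$, the cube of that point has $z_I\le f^*+3\epsilon_j$, while $\min z\ge f^*-\epsilon_j$. The point therefore survives every round, and the output is a $4\epsilon_k$-minimizer unless the trial is aborted.

Moreover, every retained cube has $f(y_I)\le f^*+8\epsilon_j$. By (4), the cubes treated in round $j$ lie in $\{\Delta\le\epsilon_{j-\ell}\}$ for some constant $\ell$. By Markov's inequality, except with probability $(k+1)/k^3$, this set contains at most $k^44^{nJ}V_f(\epsilon_{j-\ell})$ of the drawn points for every $j\le k$. The trial thus needs at most

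$$\sum_{j=0}^kCk\,\epsilon_j^{-2}\,V_f(\epsilon_{j-\ell})\min(4^{nj},k^44^{nJ})\le Ck^6P_2(k)$$

evaluations. By Lemma 6 with an exponent slightly above $\gamma_2$, this is less than $\epsilon_k^{-\gamma}$ for infinitely many $k$.

All the failure probabilities are summable. Almost surely, for every large such $k$, all recommendations after epoch $k$ are $6\epsilon_k$-minimizers. Hence $\Gamma(f)\le\gamma$.

*Lower bound.* Choose $\xi\in(0,1)$ with $2\xi+d\xi(1-\xi)\ge\gamma$. Use the cascade of $V(t)=t^{\xi d}$. Then $\pi(i)=\lceil\xi(i-1)\rceil$, so $m_i=(1-\xi)i+O(1)$. Every well of index at least $J$ lies in a record well of index at least $J-C$. By (9), a record well $W_i$ has $M_i\ge c4^{n(1-\xi)i}/i^2$ possible positions.

Condition on the other relative positions, and compare $g$ with the function $g_0$ of (10). For a given position of $W_i$, let $T'$ be the expected number of the first $T$ evaluations that fall in its interior under $g_0$. The Kullback–Leibler divergence between the two runs is at most $\epsilon_{i-1}^2T'/2$. The numbers $T'$ sum to at most $T$ over all positions. Pinsker's and Jensen's inequalities give

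$$\mathbb P(\hat x_T\in\operatorname{int}W_i)\le\frac1{M_i}+\frac{\epsilon_{i-1}}2\sqrt{\frac T{M_i}}.$$

Take $T_J=\lfloor4^{(2s+n(1-\xi))J}/J^6\rfloor$ and sum over the records $i\ge J-C$. The probability that $\hat x_{T_J}$ is interior to a well of index at least $J$ is $O(J^{-2})$.

By Borel–Cantelli, Fubini and Lemma 3, some realization $g$ has $\tau(g,\kappa\epsilon)>T_{J(\epsilon)}$ for all small $\epsilon$, almost surely. Since $4^{-sJ(\epsilon)}\asymp\epsilon^\xi$, we obtain $\Gamma(g)\ge2\xi+d\xi(1-\xi)\ge\gamma$. ∎

## 6 Conclusions

The no free lunch theorems (Wolpert and Macready, 1997) say that, in the absence of structure, nothing improves on blind search, whose cost is $1/V(\epsilon)$. The integral $Q_V$ measures how much Hölder continuity lowers this cost, for each distribution of values. It turns the percentile classification proposed by Luo and Xu into matching upper and lower bounds. It also explains the factor four: the large plateau needed to hide a narrow well makes the coarser accuracies easy.

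The results have three limitations. The distribution is prescribed only up to constants, and the constants can be exponential in $n$. The improved accuracy comes without a certificate. For irregular distributions the fourfold exponent holds along a sequence of accuracies only, which Remark 4 shows to be unavoidable.

Two questions remain open. The first is the analogue of Theorem 5 for cumulative regret, where an algorithm must exploit a good point without knowing that it has found one. The second is the deterministic exponent on Sobolev spaces, where the norm of a maze grows with its number of wells.
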